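\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\golog}{\textsc{Golog}}
\newcommand{\mi}[1]{\mathit{#1}}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\wU}{\mathbin{\overline{\mathbf{U}}}}
\newcommand{\wF}{\overline{\mathbf{F}}}
\newcommand{\wG}{\overline{\mathbf{G}}}
\newcommand{\Pl}{\mathcal{P}}
\newcommand{\Co}{\mathcal{C}}
\newcommand{\Ma}{\mathcal{M}}
\newcommand{\Codes}{\mathcal{H}}
\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\Haz}{\mathrm{Haz}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\down}{\mathord{\downarrow}}

\title{Synthesizing Controllers that Complete Golog Programs\\
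with Metric Temporal Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Golog program can be adapted to a robot platform by synthesizing a timed
controller that inserts platform actions so that constraints in Metric Temporal
Logic (MTL) hold. The constraints are only checked on completed executions, so a
controller may satisfy them by never completing the program. We ask whether the
existence of a controller that does complete the program is decidable when its
clocks and constants are fixed. If the environment may take idle steps, it is
not: the problem is $\Sigma^0_1$-complete already for one fixed program with a
single durative action and one fixed platform with two locations. This holds
whether we demand one completed execution, that completion always remain
possible, or in addition that the controller act only finitely often.
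Nevertheless, finite-state controllers suffice in all three cases. We then show
that a still stronger demand is decidable. If the controller's precision is at
least that of the constraints, one can decide whether there is a controller that
the environment can keep from completing only by moving infinitely often in
bounded time, and one can construct such a controller. At that precision,
deadlines on idling therefore make the third problem decidable.
\end{abstract}

\section{Introduction}

\golog{} \citep{golog} lets us describe what a robot should do without
describing how its hardware must be operated. \citet{hl21} supply the missing
part by synthesis. They translate a program into a timed automaton, form its
product with a timed automaton for the platform, and compute a controller that
inserts platform actions so that given MTL constraints hold. The controller
starts actions and the environment ends them. If the controller's
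\emph{granularity}, i.e., its clocks and constants, is fixed, then its existence
is decidable by a theorem of \citet{bbc}.

The resulting guarantee is conditional: every \emph{completed} execution follows
the program and satisfies the constraints. In the example of \citet{hl21}, a
robot must calibrate its arm before it picks up an object. A controller that
recalibrates the arm forever does not block and does not violate a constraint,
but the object is never picked up. The program itself has only finite
executions; the infinite ones come from the platform. This raises the question
that we study: \emph{can we decide whether some controller satisfies the
constraints and also completes the program?}

We consider four increasingly demanding notions of completion. A controller is
\emph{weak} if some execution completes, and \emph{strong cyclic} if every
partial execution can be completed. It is \emph{quiescent} if, in addition, it
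acts only finitely often in every execution. It is \emph{strong} if, in
addition, time converges in every infinite execution. The granularity is always
given, and an execution stops when it is complete. We show the following:
\begin{enumerate}
\item The existence of a weak, a strong cyclic, or a quiescent controller is
  undecidable, even if the program, the platform, and the granularity are fixed
  and the formula is the only input (Theorem~\ref{thm:undecidable}). Here the
  environment owns the idle steps that arise from the self-loops in the
  construction of \citet{hl21}, and, as in their work, several events may share
  a time stamp.
\item If a controller of one of these kinds exists, then so does a finite-state
  one. Hence the three problems are $\Sigma^0_1$-complete
  (Theorem~\ref{thm:finite}).
\item The existence of a strong controller is decidable for every program and
  platform, provided that the constants of the constraints are multiples of the
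  controller's time unit (Theorem~\ref{thm:strong}).
\end{enumerate}
Thus, synthesis is decidable with no demand on completion and with the strongest
one, but undecidable in between. The difficulty in the last result is that the
environment may make arbitrarily many moves within one time unit. Each of them
may create a new timed obligation, and the controller may answer each of them by
resetting clocks. We treat such a phase as a single step and compute the
controller's best options for it with tree automata.

Section~\ref{sec:related} discusses related work and Section~\ref{sec:setting}
defines the problems. We prove undecidability in Section~\ref{sec:undecidable}.
Section~\ref{sec:policies} develops a symbolic description of controllers, which
we use in Section~\ref{sec:finite} to obtain finite-state controllers and in
Section~\ref{sec:strong} to synthesize strong ones. Section~\ref{sec:conclusion}
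concludes.

\section{Related Work}\label{sec:related}

Timed control with a fixed granularity is due to \citet{dm02}. \citet{bbc} show
that it is decidable for MTL over finite words and for desired behaviors in
Safety MTL. In both cases the controller only has to avoid bad prefixes. If the
granularity is not fixed, synthesis is undecidable even for small fragments of
MTL \citep{hard}. \citet{hs22} control \golog{} programs directly. Their
controller may stop only in a final configuration, a condition that excludes
deadlocks but not infinite executions. \citet{hc25} synthesize terminating
policies for \golog{} programs under the assumption that the environment
eventually stops. This is close to our quiescent controllers, but their goals
are untimed and their game arena is finite.

The terms weak, strong cyclic, and strong come from nondeterministic planning
\citep{cimatti}. Strong cyclicity is also the nonblocking condition of
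\citet{rw87}, and the principle that the controller must not be to blame for
stopping time is from \citet{surprise}.

Encoding a lossy computation backwards in a timed word is a standard technique
\citep{ow07,lw08}, and games on monotonic systems are undecidable in general
\citep{monotonic}. Closest to our lower bound, \citet{oneclock} reduce from the
same problem as we do, boundedness of lossy counter machines. They study games
over infinite words with one-clock automata as winning conditions and do not fix
the granularity. Our reduction applies in a setting where ordinary synthesis is
decidable.

Our decision procedure builds on several known ideas. Well-quasi-ordered codes
of configurations are used by \citet{ow07} and \citet{bbc}. \citet{ow06} handle
time divergence for Safety MTL satisfiability, a problem with a single player.
\citet{jorw} analyze alternating timed automata over bounded time with monadic
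second-order logic (MSO). Lemma~\ref{lem:select} combines the reduction of
downward closures to unboundedness by \citet{zetzsche} with the pumping argument
by which \citet{starheight}, building on \citet{cl08}, replaces a bound by an
$\omega$-regular condition.

\section{MTL Synthesis and Completion}\label{sec:setting}

\paragraph{MTL}
A \emph{timed word} is a sequence $\rho=(a_0,t_0)(a_1,t_1)\ldots$ of events,
where each \emph{symbol} $a_i$ is a set of propositions and the time stamps
$t_i$ are non-negative, non-decreasing reals. (All proofs also work with
rational time stamps.) An infinite timed word is \emph{Zeno} if its time stamps
are bounded. MTL formulas are built from propositions with Boolean connectives
and $\U_I$, where $I$ is an interval with rational or infinite endpoints. We
evaluate them on finite words: $\rho,i\models\alpha\U_I\beta$ iff there is a
$j>i$ such that $t_j-t_i\in I$, $\rho,j\models\beta$, and $\rho,l\models\alpha$
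for all $i<l<j$. We write $\rho\models\alpha$ for $\rho,0\models\alpha$, omit
$I=[0,\infty)$, and use the abbreviations
\begin{align*}
\X_I\alpha&=\bot\U_I\alpha, & \F_I\alpha&=\top\U_I\alpha, &
\G_I\alpha&=\neg\F_I\neg\alpha,\\
\alpha\wU\beta&=\beta\vee(\alpha\wedge(\alpha\U\beta)), &
\wF\alpha&=\alpha\vee\F\alpha, & \wG\alpha&=\alpha\wedge\G\alpha.
\end{align*}
We identify a finite set $\Phi$ of constraints with its conjunction. It is
decidable whether all finite words accepted by a timed automaton satisfy $\Phi$
\citep{ow07}.

\paragraph{Plants and controllers}
A \emph{plant} $\Pl$ is a deterministic timed automaton \citep{ad94} with clocks
$X_\Pl$. Its finite alphabet is partitioned into \emph{controllable} symbols
$P_C$ and \emph{environment} symbols $P_E$. We assume that the initial location
is not accepting and that accepting locations have no outgoing transitions. A
\emph{run} is a finite or infinite timed word that can be read from the initial
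location with all clocks at $0$. It is \emph{accepted} if it ends in an
accepting location.

A \emph{granularity} $\mu=(X,m,K)$ permits guards that are conjunctions of
comparisons of clocks from $X$ with the constants $0,\frac1m,\ldots,\frac Km$.
We always assume that $X\supseteq X_\Pl$ and that $\mu$ permits the guards of
$\Pl$.

\begin{definition}[Controller, after \citealp{bbc}]
A \emph{$\mu$-controller} for $\Pl$ is a deterministic timed automaton $\Co$
with possibly infinitely many locations, all of them accepting. Its guards are
permitted by $\mu$, and it resets no clock of $X_\Pl$. For every finite run
$\rho$ of the synchronous composition $\Pl\parallel\Co$, accepted or not, we
require:
\begin{enumerate}
\item if $\rho\,(a,t)$ is a run of $\Pl$ and $a\in P_E$, then it is a run of
  $\Pl\parallel\Co$;
\item if $\rho$ can be extended in $\Pl$, then it can be extended in
  $\Pl\parallel\Co$.
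\end{enumerate}
The controller \emph{satisfies} $\Phi$ if every accepted run of
$\Pl\parallel\Co$ does.
\end{definition}

\paragraph{Plants from programs}
Let $\delta$ be a terminating program over a basic action theory $\Sigma$ with a
finite domain and a completely known initial state. The clockless automaton
$\mi{PTA}(\Sigma,\delta)$ of \citet{hl21} begins with a transition that lists
the initial fluents. Its remaining locations are the configurations of $\delta$,
and the final configurations are accepting. A program step is labeled with its
action and the resulting fluents. Every configuration also has a self-loop that
is labeled with its fluents only. A platform $\mathcal R$ is a timed automaton
with labels of the same form and similar self-loops. In the product
$\mi{PTA}(\Sigma,\delta)\times\mathcal R$, both components move in every step
and their labels are united. We assume that the product is deterministic, as MTL
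control requires, and obtain the plant by deleting the transitions that leave
accepting locations.

A durative action consists of a start action $\mi{s\_a}$ and an end action
$\mi{e\_a}$. We call a symbol without any action \emph{idle}. \citet{hl21} give
starts to the controller and ends to the environment, and they leave idle
symbols unassigned. Unless stated otherwise, we let $P_C$ consist of the symbols
that contain a start action, so idle symbols belong to the environment.
Sections~\ref{sec:policies} to~\ref{sec:strong} apply to arbitrary plants with
arbitrary partitions.

\paragraph{Completion}
Suppose that every execution of $\delta$ contains a start action and that every
platform location has an unguarded idle loop. Then the controller that allows
exactly the symbols without a start action has no accepted run, and so it
satisfies \emph{every} $\Phi$. To exclude such solutions, we need to demand
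more:

\begin{definition}[Completing Controllers]
A controller $\Co$ for $\Pl$ is
\begin{enumerate}
\item \emph{weak} if $\Pl\parallel\Co$ has an accepted run,
\item \emph{strong cyclic} if every finite run of $\Pl\parallel\Co$ is a prefix
  of an accepted one,
\item \emph{quiescent} if it is strong cyclic and every infinite run of
  $\Pl\parallel\Co$ contains only finitely many controllable symbols,
\item \emph{strong} if it is quiescent and every infinite run of
  $\Pl\parallel\Co$ is Zeno.
\end{enumerate}
For each of these notions, the \emph{completion problem} is to decide, given
$\Pl$, $\mu$, and $\Phi$, whether some $\mu$-controller of that kind satisfies
$\Phi$.
\end{definition}

Each notion implies the previous ones. Intuitively, a quiescent controller
completes the program unless the environment keeps moving forever, and a strong
controller completes it unless the environment stops time.

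\section{Undecidability of Completion}\label{sec:undecidable}

\paragraph{A robot that boots}
Our program is $\delta_0=\mi{s\_work};\mi{e\_work}$, where both actions are
always possible. Fluents play no role, so we omit them. The platform has two
clocks $x,y$, an initial location $\mi{Boot}$, an accepting location
$\mi{Ready}$, and two instantaneous commands:
\[
\begin{array}{llll}
\text{transition} & \text{action} & \text{guard} & \text{reset}\\\hline
\mi{Boot}\to\mi{Boot} & \text{none} & x<1 & \\
\mi{Boot}\to\mi{Boot} & \mi{s\_ping} & x<1\wedge y>0 & y\\
\mi{Boot}\to\mi{Ready} & \mi{s\_ready} & x<1\wedge y>0 & \\
\mi{Ready}\to\mi{Ready} & \text{none} & &
\end{array}
\]
Let $\Pl_0$ be the resulting plant. A \emph{launch} is an event that contains
both $\mi{s\_work}$ and $\mi{s\_ready}$. The controller will have to choose how
many pings to send before the launch. Afterwards, the environment will use idle
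steps to try to prove that this number was too small.

\paragraph{Lossy counter machines}
A \emph{lossy counter machine} $\Ma$ has $k\geq1$ counters over $\mathbb N$, a
finite set of states with initial state $q_0$, and instructions
$(q,\mi{op},i,q')$ with $\mi{op}\in\{\mi{inc},\mi{dec},\mi{zero}\}$. Such an
instruction allows the step $(q,\vec n)\to(q',\vec n')$ if $n'_j\leq n_j$ for
all $j\neq i$ and, respectively, $n'_i\leq n_i+1$, $n'_i\leq n_i-1$, or
$n'_i=0$. Let $B(\Ma)\in\mathbb N\cup\{\infty\}$ be the supremum of
$\sum_j n_j$ over all configurations $(q,\vec n)$ reachable from $(q_0,\vec0)$.

\begin{theorem}[\citealp{mayr,cheat}]\label{thm:lcm}
Deciding whether $B(\Ma)<\infty$ is $\Sigma^0_1$-complete.
\end{theorem}

We first describe computations by \emph{labeled words}, which have strictly
increasing time stamps and one label from $\{1,\ldots,r\}$ at each position. The
labels $1,\ldots,k$ are the \emph{tokens} $\mi{tok}_1,\ldots,\mi{tok}_k$. The
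others are \emph{markers}: one for each instruction and one called $\mi{init}$.
Let $\mi{mark}$ be the disjunction of all markers. Let $\mi{into}_q$ be the
disjunction of all instructions with target state $q$, together with $\mi{init}$
if $q=q_0$, and let $\mi{more}_j=\neg\mi{mark}\U\mi{tok}_j$. For an instruction
$\iota=(q,\mi{op},i,q')$, we define
\begin{align*}
\mi{copy}_\iota&=(\mi{tok}_i\supset\kappa)\wedge
  \bigwedge_{j\neq i}(\mi{tok}_j\supset\F_{=1}\mi{tok}_j),\\
\mi{step}_\iota&=\F_{=1}\mi{into}_q\wedge\neg\F_{(0,1)}\mi{mark}\wedge
  (\mi{copy}_\iota\U\mi{mark})\wedge\kappa',
\end{align*}
where $\kappa$ and $\kappa'$ depend on the operation:
\[
\begin{array}{l|lll}
 & \mi{inc} & \mi{dec} & \mi{zero}\\\hline
\kappa & \mi{more}_i\supset\F_{=1}\mi{tok}_i
  & \F_{=1}(\mi{tok}_i\wedge\mi{more}_i) & \bot\\
\kappa' & \top & \F_{=1}\mi{more}_i & \top
\end{array}
\]
The formula
$\psi=\mi{mark}\wedge\wG(\mi{init}\supset\neg\F\top)\wedge
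\bigwedge_\iota\wG(\iota\supset\mi{step}_\iota)$
describes the computations of $\Ma$ in reverse order:

\begin{lemma}\label{lem:encoding}
Let $s\geq0$ and let $T\subseteq(s,s+1)$ be finite. Then $\psi$ has a finite
labeled model that starts at time $s$ and has a token at every time in $T$ iff
$|T|\leq B(\Ma)$.
\end{lemma}

\begin{proof}
In such a model, markers occur exactly at the times $s,s+1,\ldots,s+l$ for some
$l$. The last one is $\mi{init}$ and ends the word. Let $\vec n^h$ count the
tokens in the \emph{block} $(s+h,s+h+1)$, and let $q^h$ be the target state of
the marker at $s+h$, with $q^l=q_0$. For $h<l$, the formula $\mi{step}_\iota$ of
that marker $\iota$ implies that $\iota$ allows
$(q^{h+1},\vec n^{h+1})\to(q^h,\vec n^h)$. Indeed, every token of a counter
$j\neq i$ has a copy in the next block. For $\mi{inc}$, so does every
$\mi{tok}_i$ but the last. For $\mi{dec}$, the next block contains a copy of
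every $\mi{tok}_i$ and at least one further $\mi{tok}_i$. For $\mi{zero}$, we
have $n^h_i=0$. As $\vec n^l=\vec0$, the configuration $(q^0,\vec n^0)$ is
reachable, and so $|T|\leq B(\Ma)$.

Conversely, take a computation that ends with a counter sum of at least $|T|$.
Write its last configuration into block $0$ so that the tokens cover $T$. Then
go through the computation backwards. In each new block, place the copies that
$\mi{copy}_\iota$ requires, and after them the remaining tokens of the
configuration. The inequalities in the definition of a step ensure that there
are enough tokens. Together with the markers, this yields a model of $\psi$.
\end{proof}

\paragraph{Encoding labels by idle steps}
After the launch, all idle events carry the same symbol, so we encode labels by
multiplicities. An \emph{instant} of a timed word is a maximal group of events
with the same time stamp, and its label is its number of events. Let
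$p_1=\neg\X_{=0}\top$ and $p_{i+1}=\X_{=0}\,p_i$. Then $p_i$ holds exactly at
the $i$th last event of each instant. We translate each label $i$ to $p_i$, keep
the Boolean connectives, and put
\begin{align*}
(\F_{(0,1)}\mi{mark})^\circ&=\F_{(0,1)}p_{k+1},\\
(\F_{=1}\alpha)^\circ&=\textstyle\bigvee_{i\leq r}
  \bigl(\F_{=1}(p_i\wedge\alpha^\circ)\wedge\neg\F_{=1}p_{i+1}\bigr),\\
(\alpha\U\beta)^\circ&=(\neg\X_{>0}\neg\alpha^\circ)\wU(\X_{>0}\beta^\circ).
\end{align*}
This covers all operators in $\psi$. Consider a word whose instants have at most
$r$ events. By induction on $\alpha$, the formula $\alpha^\circ$ holds at the
first event of an instant iff $\alpha$ holds at the corresponding position of
the labeled word. Our constraint is
$\Phi_\Ma=\wG(\mi{s\_work}\equiv\mi{s\_ready})\wedge\neg\mi{bad}$, where
\[
\mi{bad}=\wG\bigl(\mi{s\_ping}\supset(\F_{=1}\top\wedge\neg\F_{=1}p_{k+1})\bigr)
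\wedge\wF\bigl(\mi{s\_work}\wedge\wG\neg p_{r+1}\wedge\psi^\circ\bigr).
\]

\begin{lemma}\label{lem:launch}
Let $\rho$ be a run of $\Pl_0$ that contains $N$ pings and ends with a launch.
Then all extensions of $\rho$ add only environment symbols, and some accepted
extension violates $\Phi_\Ma$ iff $N\leq B(\Ma)$.
\end{lemma}

\begin{proof}
The accepted extensions add any number of idle events and then $\mi{e\_work}$,
at arbitrary times. Such an extension violates $\Phi_\Ma$ iff it satisfies
$\mi{bad}$. By the guards, the launch occurs at a time $s<1$ and the pings occur
at distinct times in $(0,s)$. Adding $1$ to these times gives a set
$T\subseteq(s,s+1)$ of size $N$. Now $\mi{bad}$ says that the suffix beginning
with the launch encodes a model of $\psi$ with a token at every time in $T$.
Every such model is encoded by some extension: its first label is a marker, so
its encoding has at least two events, of which the first can be the launch and
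the last $\mi{e\_work}$. The claim follows from Lemma~\ref{lem:encoding}.
\end{proof}

One reduction now covers three of our four notions:

\begin{theorem}\label{thm:undecidable}
Fix any granularity $\mu$ for $\Pl_0$. The following are equivalent:
\begin{enumerate}
\item $B(\Ma)<\infty$,
\item some quiescent finite-state $\mu$-controller for $\Pl_0$ satisfies
  $\Phi_\Ma$,
\item some weak $\mu$-controller for $\Pl_0$ satisfies $\Phi_\Ma$.
\end{enumerate}
Hence weak, strong cyclic, and quiescent completion are $\Sigma^0_1$-hard for
the fixed plant $\Pl_0$ and the fixed granularity $\mu$.
\end{theorem}

\begin{proof}
(1)$\Rightarrow$(2): Let $\Co_N$ be the clockless controller that always allows
all environment symbols and that allows, as its only controllable events, $N$
pings followed by a launch. As long as the platform is in $\mi{Boot}$, the last
event has a time stamp below $1$, which leaves room for the remaining pings and
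the launch. Afterwards, $\mi{e\_work}$ is always possible. Thus $\Co_N$ is
quiescent. By Lemma~\ref{lem:launch}, it satisfies $\Phi_\Ma$ if $N>B(\Ma)$.

(2)$\Rightarrow$(3) is immediate.

(3)$\Rightarrow$(1): An accepted run satisfies $\Phi_\Ma$ and therefore contains
a launch. Cut it after the launch and let $N$ be the number of its pings. The
controller must allow every extension by environment symbols, so $N>B(\Ma)$ by
Lemma~\ref{lem:launch}.
\end{proof}

In particular, no computable function $f(\Phi)$ bounds the number of platform
actions that must be inserted into $\delta_0$. Otherwise, we could decide
whether $B(\Ma)<\infty$ by model checking $\Co_{f(\Phi_\Ma)}$.

Giving the idle symbols to the controller does not help if the platform has
exogenous events. It suffices to add a loop with an environment action, such as
a sensor message, to $\mi{Ready}$. The environment can then use this loop in
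place of the idle loop.

\section{Policies and Hazards}\label{sec:policies}

We now fix an arbitrary plant $\Pl$, a granularity $\mu=(X,m,K)$, and a formula
$\Phi$. We describe a controller by a tree, and we summarize the tree by the
obligations under which it would fail.

\paragraph{Policies}
An \emph{atomic guard} contains, for every $x\in X$, one permitted constraint of
the form $x=\frac im$, $\frac im<x<\frac{i+1}m$, or $x>\frac Km$. Let $\Gamma$
be the finite set of \emph{letters} $(a,g,Y)$ with a symbol $a$, an atomic guard
$g$, and $Y\subseteq X$. A run of $\Pl$ \emph{follows} a word over $\Gamma$ if
it has the same symbols, the plant resets exactly $Y\cap X_\Pl$ at each letter,
and all guards $g$ hold when the clocks are reset according to the sets $Y$. A
word is \emph{feasible} if some run follows it.

We use the regions of \citet{ad94} for the granularity $\mu$. Recall that region
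equivalence is a time-abstract bisimulation of finite index. By K\H{o}nig's
lemma, an infinite word is feasible if all its finite prefixes are. By the
subset construction, the finite feasible words are those that can be read by a
partial deterministic finite automaton $\mathcal V$. We call its reachable
states \emph{vertices}, write $v_0$ for the initial one, and write $v\cdot u$
for the vertex reached from $v$ on $u$. The vertex $v_0\cdot u$ records the
plant location and the set of regions that are reached by runs following $u$. A
vertex is \emph{accepting} if its location is. A word is \emph{executable from a
region $R$} if its guards can be met, with its resets, starting from a valuation
in $R$.

\begin{definition}[Policy]
A \emph{policy at $v$} is a non-empty prefix-closed set $\tau\subseteq\Gamma^*$
such that for each $u\in\tau$, the vertex $v\cdot u$ is defined and
\begin{enumerate}
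\item[(P1)] for all $a,g$, there is at most one $Y$ with $u\,(a,g,Y)\in\tau$,
\item[(P2)] if $a\in P_E$ and $v\cdot u\,(a,g,Y)$ is defined, then
  $u\,(a,g,Y')\in\tau$ for some $Y'$,
\item[(P3)] for each region $R$ of $v\cdot u$ from which the plant can move,
  there is a letter $\gamma$ executable from $R$ with $u\gamma\in\tau$.
\end{enumerate}
It is \emph{strong cyclic} if, moreover, for each $u\in\tau$:
\begin{enumerate}
\item[(P4)] for each region $R$ of $v\cdot u$, there is a word $w$ executable
  from $R$ such that $uw\in\tau$ and $v\cdot uw$ is accepting.
\end{enumerate}
\end{definition}

Note that (P4) implies (P3). Splitting the guards of a controller into atomic
ones and unfolding it yields a policy at $v_0$ with the same runs. Conversely, a
policy at $v_0$ yields a controller whose locations are its words, and a regular
policy yields a finite-state controller. Under this correspondence, the two
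meanings of strong cyclic agree.

\paragraph{Configurations}
We scale time so that all constants of $\mu$ and $\Phi$ are integers, bounded by
some integer $M$. The finite non-empty words that violate $\Phi$ are accepted by
a computable alternating timed automaton with a single clock $z$
\citep{ow07,hs22}. It has a finite set $L$ of locations, some of them accepting,
and an initial location $\ell_0$. For $\ell\in L$ and a symbol $a$, its
transition $\eta(\ell,a)$ is a positive Boolean combination of atoms $\ell'$
(continue in $\ell'$), $z.\ell'$ (continue in $\ell'$ with $z$ reset), and
comparisons of $z$ with integers up to $M$.

A \emph{configuration} $G$ is a finite subset of
$(L\uplus X)\times([0,M]\cup\{\infty\})$ with exactly one pair for each clock in
$X$. To obtain $G+d$, we add $d$ to all values and replace values above $M$ by
$\infty$. There is a \emph{step} from $G$ to $G'$ on $(a,g,Y)$ with delay $d$ if
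\begin{enumerate}
\item the clock values of $G+d$ satisfy $g$, and those of $G'$ result from them
  by resetting $Y$, and
\item for each $(\ell,\xi)\in G+d$ with $\ell\in L$, the formula $\eta(\ell,a)$
  is true when $z$ has the value $\xi$, the atom $\ell'$ means
  $(\ell',\xi)\in G'$, and the atom $z.\ell'$ means $(\ell',0)\in G'$.
\end{enumerate}
We do not require $G'$ to be minimal. Therefore, a step from $G$ to $G'$ is also
a step from every configuration contained in $G$ to $G'$. A \emph{path} is a
sequence of steps, and its \emph{duration} is the sum of the delays.

The \emph{type} of a pair $(\ell,\xi)$ is $(\ell,\lfloor\xi\rfloor)$, where
$\lfloor\infty\rfloor=\infty$. The \emph{code} of $G$ is a word
$\lambda_0\lambda_1\cdots\lambda_n$ over a finite alphabet $\Lambda$. The letter
$\lambda_0$ is the set of types of the pairs with an integer or infinite value,
and it is marked as a first letter. The other pairs are grouped by their
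fractional parts, and $\lambda_1,\ldots,\lambda_n$ are the sets of types of
these groups in order of decreasing fractional part. The codes form a regular
language $\Codes$.

A set of codes is \emph{closed} if, along with the code of $G$, it contains the
codes of all configurations contained in $G$. Let $\Pre_w(D)$ be the set of
codes of configurations that have a path on $w$ to a configuration with code in
$D$. We write $\down D$ for the set of (scattered) subwords of words in $D$.
Every subword-closed language is a finite union of \emph{products}, i.e.,
concatenations of \emph{atoms} $\{\varepsilon,\lambda\}$ and $A^*$ with
$\lambda\in\Lambda$ and $\emptyset\neq A\subseteq\Lambda$. For the subword
closure of a regular language, such a union can be computed \citep{sre}.

\begin{lemma}\label{lem:codes}
\leavevmode
\begin{enumerate}
\item If $G$ and $\hat G$ have the same code and $G$ has a path on $w$ to $G'$,
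  then $\hat G$ has a path on $w$ to a configuration with the code of $G'$. If
  the first path has duration less than $1$, so does the second. In particular,
  $\Pre_{uw}(D)=\Pre_u(\Pre_w(D))$.
\item If $D$ is closed, then so is $\Pre_w(D)$.
\item If $D$ is closed, then $D=\Codes\cap\down D$. Inclusion is a
  well-quasi-order on the closed sets.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let the path start at time $0$, and say that a pair with finite value $\xi$
at time $t$ was created at time $t-\xi$. Since the codes agree, there is an
increasing bijection $h$ of $\mathbb R$ with $h(0)=0$ and $h(t+1)=h(t)+1$ that
maps the creation times of $G$ to those of $\hat G$. Apply $h$ to all event
times and creation times on the path. This preserves every comparison between an
integer and the difference of two times, and hence it preserves steps and codes.

(2) This follows from (1), because a step from $G$ is also a step from every
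configuration contained in $G$.

(3) Suppose that a code $c$ is a subword of the code of $G$. The deleted letters
include neither the first letter nor a letter that mentions a clock of $X$.
Hence $c$ is the code of a configuration contained in $G$, which proves the
equation. By the lemma of \citet{higman}, applied to sequences of atoms,
inclusion is a well-quasi-order on products. A second application extends this
to finite unions of products, and the equation transfers it to closed sets.
\end{proof}

\paragraph{Hazards}
Let $\Acc$ be the set of codes in which all locations from $L$ are accepting.
Let $\Codes_v$ be the set of codes whose clock values lie in a region of $v$.
Both sets are closed and effectively regular.

\begin{definition}[Hazard]
The \emph{hazard} of a policy $\tau$ at $v$ is the closed set
\[
\Haz_v(\tau)=\Codes_v\cap\bigcup\{\Pre_u(\Acc)\mid u\in\tau,\
v\cdot u\text{ is accepting}\}.
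\]
\end{definition}

Let $c_0$ be the code of $\{(\ell_0,0)\}\cup(X\times\{0\})$. By definition, a
policy $\tau$ at $v_0$ satisfies $\Phi$ iff $c_0\notin\Haz_{v_0}(\tau)$. Hazards
can be computed from subtrees. Write $e^{-1}\tau=\{w\mid ew\in\tau\}$, and let
$E\subseteq\tau$ contain a prefix of every $u\in\tau$ for which $v\cdot u$ is
accepting. Paths on $e$ lead from $\Codes_v$ into $\Codes_{v\cdot e}$, so
Lemma~\ref{lem:codes} gives
\begin{equation}\label{eq:haz}
\Haz_v(\tau)=\Codes_v\cap\bigcup_{e\in E}
\Pre_e\bigl(\Haz_{v\cdot e}(e^{-1}\tau)\bigr).
\end{equation}

\section{Finite-State Controllers}\label{sec:finite}

Undecidability is not caused by a need for infinite memory. We can fold a policy
into a finite automaton without losing its ability to complete:

\begin{theorem}\label{thm:finite}
If a weak, strong cyclic, or quiescent $\mu$-controller satisfies $\Phi$, then
so does a finite-state $\mu$-controller of the same kind. The three completion
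problems are $\Sigma^0_1$-complete.
\end{theorem}

\begin{proof}
Let $\tau$ be the controller's policy. For $u\in\tau$, put $v_u=v_0\cdot u$ and
$D_u=\Haz_{v_u}(u^{-1}\tau)$. In the quiescent case, no branch of $\tau$ has
infinitely many controllable letters. The relation ``$u'$ extends $u$ by a word
that contains a controllable letter'' is then well-founded on $\tau$, and we let
$o_u$ be the ordinal rank of $u$. Thus $o_{u\gamma}\leq o_u$, with strict
inequality if $\gamma$ is controllable. In the other two cases, let $o_u=0$.

Write $u'\sqsubseteq u$ if $v_{u'}=v_u$, $D_{u'}\subseteq D_u$, and
$o_{u'}\leq o_u$. By Lemma~\ref{lem:codes}, this is a well-quasi-order, so there
is a finite set $A\subseteq\tau$ that contains an element below each word of
$\tau$. Choose a finite prefix-closed set $T\subseteq\tau$ that contains $A$ and
a word with an accepting vertex. If $\tau$ is strong cyclic, let $T$ also
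contain a witness $uw$ of (P4) for each $u\in A$ and each region of $v_u$.

We define an automaton with the states $T$ and the initial state $\varepsilon$.
In state $u$, it reads exactly the letters $\gamma$ with $u\gamma\in\tau$. It
moves to $u\gamma$ if $u\gamma\in T$, and otherwise to some fixed $u'\in A$ with
$u'\sqsubseteq u\gamma$. Conditions (P1)--(P3) only depend on the current vertex
and the allowed letters, so the words that it can read form a regular policy
$\tau'$.

If $w$ can be read from state $u$ and $v_u\cdot w$ is accepting, then
$\Codes_{v_u}\cap\Pre_w(\Acc)\subseteq D_u$. This follows by induction on $|w|$
from Equation~\ref{eq:haz}, because the successor $u'$ of $u$ on $\gamma$ has
$D_{u'}\subseteq D_{u\gamma}$. Hence $\Haz_{v_0}(\tau')\subseteq D_\varepsilon$,
and $\tau'$ satisfies $\Phi$. It is also of the same kind as $\tau$:
\begin{itemize}
\item It contains $T$ and is therefore weak.
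\item Let $\tau$ be strong cyclic. From a state $u$ and a region of $v_u$,
  follow a witness of (P4) in $\tau$. Either it stays in $T$, or we arrive at a
  state in $A$, from which a witness lies in $T$ for every region.
\item Let $\tau$ be quiescent. The rank of the current state never increases,
  and it decreases on every controllable letter.
\end{itemize}

Finally, we can enumerate the finite automata of granularity $\mu$. Whether one
of them is a controller of the required kind can be checked on the region graph,
and whether it satisfies $\Phi$ is an instance of model checking. So the
problems are in $\Sigma^0_1$. Hardness is Theorem~\ref{thm:undecidable}.
\end{proof}

\section{Synthesizing a Strong Controller}\label{sec:strong}

In this section, we assume that all constants of $\Phi$ are multiples of
$\frac1m$. They may exceed $\frac Km$. After scaling, the constants of $\Phi$
are integers and those of $\mu$ are $0,1,\ldots,K$. We cut a strong policy into
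stages, compute the minimal hazards of a stage, and then iterate.

\paragraph{Bursts}
A non-empty word $\gamma_1\cdots\gamma_n$ over $\Gamma$ is a \emph{burst} if
$\gamma_2,\ldots,\gamma_n$ carry environment symbols and
\begin{enumerate}
\item[(B1)] some clock $x$ is reset by none of the letters and has the same
  constraint, different from $x>K$, in all of them, or
\item[(B2)] each of $\gamma_2,\ldots,\gamma_n$ requires some clock to be $0$.
\end{enumerate}
Single letters are bursts, and so are the non-empty factors of bursts. We split
a feasible word greedily from the left into maximal bursts and call the first
letter of each burst a \emph{break}. A letter that enters an accepting location
also counts as a break. The bursts form a regular language, so we may refine
$\mathcal V$ such that a vertex determines which next letters are breaks.

\begin{lemma}\label{lem:bursts}
\leavevmode
\begin{enumerate}
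\item If $w$ can be read from $v$ without a break, then every path on $w$ that
  starts with a code in $\Codes_v$ has duration less than $1$.
\item An infinite feasible word has finitely many breaks iff it has finitely
  many controllable letters and every run that follows it is Zeno.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $v=v_0\cdot u$ and $w\neq\varepsilon$. Then $w$ extends the last burst
of $u$. Under (B2), all delays are $0$. Under (B1), the clock $x$ satisfies the
same bounded constraint in every region of $v$ and at the last letter of $w$,
and it is not reset in between.

(2) Suppose that there are finitely many breaks. Then all events after the last
one are environment events and occur within one time unit of it.

Conversely, suppose that there are infinitely many breaks but only finitely many
controllable letters. Then neither (B1) nor (B2) holds throughout an infinite
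suffix. Take a run that follows the word. If it is Zeno, we turn it into a
non-Zeno run as follows. Let $X_\infty$ be the set of clocks that are reset
infinitely often. The constraint on any other clock $x$ is eventually constant,
and it must be $x>K$ because (B1) fails. If $X_\infty=\emptyset$, we can
therefore replace all sufficiently late delays by $1$.

Otherwise, infinitely many delays are positive, because (B2) fails. As the run
is Zeno, it has a suffix on which the clocks in $X_\infty$ stay below $\frac13$,
while all other clocks exceed $K$ and are not reset. Split this suffix into
finite segments, each of which contains a positive delay and resets every clock
in $X_\infty$. Scale the delays of each segment so that their sum is $\frac13$.
The clocks in $X_\infty$ then stay below $1$ and are $0$ at the same events as
before. So the new run follows the same word, and it is not Zeno.
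\end{proof}

We call a policy at $v$ \emph{strong} if it satisfies (P4) and each of its
infinite branches has finitely many breaks. By Lemma~\ref{lem:bursts}, the
strong policies at $v_0$ correspond to the strong controllers.

\paragraph{Paths within one time unit}
A relation between words is \emph{rational} if it is accepted by a
nondeterministic finite automaton with two one-way tapes. A burst may be
arbitrarily long, but its effect on codes is rational:

\begin{lemma}\label{lem:rational}
Let $D$ be a closed set, given by a finite automaton. Let $S_D$ consist of the
pairs $(c,w)$ such that a path on $w$ of duration less than $1$ leads from a
configuration with code $c$ to one with code in $D$. Then $S_D$ is effectively
rational. Moreover, an automaton for $\Pre_\gamma(D)$ can be computed for every
$\gamma\in\Gamma$.
\end{lemma}

\begin{proof}
Consider a configuration $G$ with code $c=\lambda_0\cdots\lambda_n$ and times
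$0\leq t_1\leq\cdots\leq t_k<1$ for the letters of $w$. We give each letter a
\emph{date} in $[0,1)$. The date of $\lambda_0$ is $0$, the date of a group with
fractional part $f$ is $1-f$, and the date of the $j$th letter of $w$ is $t_j$.
We merge $c$ and $w$ in the order of their dates, putting the letter of $c$
first in case of a tie, and we flag every letter that has the same date as its
predecessor. We call the result a \emph{schedule}. The schedules are exactly the
shuffles of a code with a word over $\Gamma$ that begin with $\lambda_0$ and in
which only letters from $\Gamma$ are flagged. Both $c$ and $w$ are projections
of the schedule. By B\"uchi's theorem \citep[see][]{thomas}, it thus suffices to
express in MSO that a schedule admits a path into $D$.

A \emph{thread} is a value of $G$, or the value $0$ at some event, followed
through time. It is identified by a position $p$ of the schedule and, if $p$
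belongs to $c$, by an integer part from $\{0,\ldots,M,\infty\}$. A thread with
value $\infty$ keeps it. At event $j$, any other existing thread has the value
$i+t_j-\mi{date}(p)$, truncated above $M$, for an integer $i$ that depends only
on the thread. Its comparison with any integer is thus determined by the order
of two dates, which is definable. Each clock in $X$ lies on its initial thread
or on the thread of its last reset, so we can express that all guards hold.

A path assigns to each thread $\theta$ the set $O_\theta(j)\subseteq L$ of
locations that have the value of $\theta$ after event $j$. The sets
$O_\theta(0)$ are given by $c$. Let $N(j)$ be the set with which the thread of
event $j$ starts. For every thread $\theta$ that exists before event $j$, where
$a_j$ is the symbol of that event:
\begin{quote}
$(*)$ For all $\ell\in O_\theta(j-1)$, the formula $\eta(\ell,a_j)$ is true at
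the value of $\theta$ if $\ell'$ means $\ell'\in O_\theta(j)$ and $z.\ell'$
means $\ell'\in N(j)$.
\end{quote}
Conversely, every family of sets that satisfies $(*)$ defines a path: as $\eta$
is positive, we may unite threads with equal values. Passing from a path to its
threads and back can only remove pairs from the last configuration, which is
harmless because $D$ is closed.

In $(*)$, different threads interact only through $N$. Our formula first
quantifies existentially over $N$ and over the last set of every thread, which
takes a bounded number of bits per position. It then states that for every
thread $\theta$, there is a sequence $O_\theta(\cdot)$ that satisfies $(*)$ and
leads from the thread's first set to its last set.

It remains to check that the last configuration has its code in $D$. Let
$t=t_k$, or $t=0$ if $w$ is empty. The first letter of that code comes from the
threads with date $t$ or value $\infty$. Every other letter comes from the
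threads with a finite value and one common date. In order of decreasing
fractional part, these are first the dates above $t$ and then the dates below
$t$, both in increasing order, where dates without any pair are skipped. We can
therefore simulate the automaton for $D$ in MSO, by one pass over a suffix of
the schedule followed by one pass over a prefix.

For the second claim, add a letter $\mi{wait}$ without guard or resets, with
$\eta(\ell,\mi{wait})=\ell$. The first part applies to it as well. A delay above
$M+1$ has the same effect as the delay $M+1$. Hence there is a step from $G$ to
$G'$ on $\gamma$ iff there is a path from $G$ to $G'$ on $\mi{wait}^{M+1}\gamma$
in which every delay is less than $1$. We apply the first part to these $M+2$
letters one by one, from right to left. The intermediate sets are regular, and
they are closed by the argument for Lemma~\ref{lem:codes}(2).
\end{proof}

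\paragraph{Finding a new hazard}
We next need to search an infinite family of trees for one whose hazard does not
include any hazard that we already know. For a finite alphabet $\Delta$, we use
MSO over the tree $\Delta^*$ with one successor function for each letter. By
Rabin's theorems \citep[see][]{thomas}, it is decidable whether a formula with
free set variables has a solution, and if it has one, a solution in regular
languages can be computed. For a relation $S$, let
$S^{-1}(J)=\{c\mid(c,u)\in S\text{ for some }u\in J\}$.

\begin{lemma}\label{lem:select}
Given an MSO formula $\chi(J)$ over $\Delta^*$, a rational relation
$S\subseteq\Lambda^*\times\Delta^*$, and regular languages
$B_1,\ldots,B_s\subseteq\Lambda^*$, it is decidable whether some
$J\subseteq\Delta^*$ satisfies $\chi$ and $B_i\not\subseteq\down S^{-1}(J)$ for
all $i$. If so, a regular such $J$ can be computed.
\end{lemma}

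\begin{proof}
Write each $\down B_i$ as a finite union of products. The condition on $B_i$
says that one of these products is not included in $\down S^{-1}(J)$. Fix a
product $I$ with $k$ atoms. If the $j$th atom is $\{\varepsilon,\lambda\}$, let
$b_j=\lambda$ and $n_j=1$. If it is $A^*$, let $b_j$ list the letters of $A$ and
let $n_j=n$. Then $I$ is the subword closure of the words
$c(n)=b_1^{n_1}\cdots b_k^{n_k}$ for $n\geq1$. Thus
$I\not\subseteq\down S^{-1}(J)$ iff $c(n)\notin\down S^{-1}(J)$ for some $n$.

Take a two-tape automaton for $S$ with states $Q$ and initial state
$q_{\mathrm{in}}$ that reads at most one letter per transition. For each
transition that reads a letter from the first tape, add a copy that reads
nothing. The automaton now accepts $(c,u)$ iff $c\in\down S^{-1}(\{u\})$. On
$\Delta^*\times Q$, write $(u,q)\xrightarrow{b}(uu',q')$ if it can move from $q$
to $q'$ while reading $(b,u')$. For fixed $b,q,q'$, the possible words $u'$ form
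a regular language, so this relation is MSO-definable.

A \emph{certificate} for $I$ and $J$ consists of sets
$Z_0,\ldots,Z_k\subseteq\Delta^*\times Q$ such that:
\begin{enumerate}
\item[(Z1)] $Z_0$ contains every $p$ with
  $(\varepsilon,q_{\mathrm{in}})\xrightarrow{\varepsilon}p$, and $Z_k$ contains
  no pair $(u,q)$ with $u\in J$ and $q$ final.
\item[(Z2)] If the $j$th atom is $\{\varepsilon,\lambda\}$, then $Z_j$ contains
  all $b_j$-successors of $Z_{j-1}$.
\item[(Z3)] If the $j$th atom is $A^*$, then $Z_j$ is closed under
  $b_j$-successors, and there is no infinite sequence
  $p_0\xrightarrow{b_j}p_1\xrightarrow{b_j}\cdots$ that starts in $Z_{j-1}$ and
  avoids $Z_j$.
\end{enumerate}
These conditions are MSO-definable. In particular, an infinite sequence as in
(Z3) exists iff there is a set that is disjoint from $Z_j$, meets $Z_{j-1}$, and
contains a $b_j$-successor of each of its elements.

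\emph{If $c(n)\notin\down S^{-1}(J)$, then there is a certificate.} Let $Z_j$ be
the set of pairs reached from $(\varepsilon,q_{\mathrm{in}})$ by
$b_1^{n_1}\cdots b_j^{n_j}$. Then (Z1) and (Z2) hold. In (Z3), the set $Z_j$ is
closed under $b_j$-successors because the added transitions can simulate reading
a further $b_j$. Moreover, every sequence that starts in $Z_{j-1}$ has
$p_n\in Z_j$.

\emph{If there is a regular certificate, then $c(n)\notin\down S^{-1}(J)$ for
some $n$.} Take a deterministic automaton with $N$ states whose state after $u$
determines, for all $j$ and $q$, whether $(u,q)\in Z_j$. Let $n=N|Q|$. Suppose
that the $j$th atom is $A^*$ and that
$p_0\xrightarrow{b_j}\cdots\xrightarrow{b_j}p_n$ with $p_0\in Z_{j-1}$ and
$p_n\notin Z_j$. By closure, none of these pairs lies in $Z_j$. Two of them have
the form $(u,q)$ and $(uu',q)$, where $u$ and $uu'$ lead to the same state of
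the deterministic automaton. Repeating the steps between them forever gives an
infinite sequence that avoids $Z_j$, contrary to (Z3). By induction on $j$,
every pair reached by $b_1^{n_1}\cdots b_j^{n_j}$ therefore lies in $Z_j$. Now
(Z1) gives the claim.

Consider the formula stating that $\chi(J)$ holds and that, for each $i$, a
tuple of free set variables is a certificate for $J$ and one of the products of
$\down B_i$. If a suitable $J$ exists, this formula has a solution. If it has a
solution, we can compute a regular one, and the set $J$ of that solution is
suitable.
\end{proof}

\paragraph{Stages}
Intuitively, a stage is the part of a policy up to the next break. It may have
infinite branches, on which the environment stops time.

\begin{definition}[Stage]
A \emph{stage} at a non-accepting vertex $v$ is a non-empty prefix-closed set
$\sigma$ of words that can be read from $v$ and in which only the last letter
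may be a break. Its words that end in a break are its \emph{exits}. Every other
word $u\in\sigma$ must satisfy (P1) and (P2), and for each region $R$ of
$v\cdot u$, there must be an exit $uw$ such that $w$ is executable from $R$.
\end{definition}

\begin{lemma}\label{lem:stages}
Let $v$ be a non-accepting vertex.
\begin{enumerate}
\item Cutting each word of a strong policy $\tau$ at $v$ after its first break
  yields a stage. For each exit $e$, the \emph{remainder} $e^{-1}\tau$ is a
  strong policy at $v\cdot e$. There is no infinite sequence of strong policies
  in which each is a remainder of the previous one.
\item Attaching a strong policy at $v\cdot e$ to each exit $e$ of a stage at $v$
  yields a strong policy at $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) A witness of (P4) for a word without a break enters an accepting location,
so it passes through an exit. Remainders inherit (P1)--(P4) and the condition on
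branches. An infinite sequence of remainders would give a branch with infinitely
many breaks.

(2) For (P4), first move to an exit and then continue in the attached policy. An
infinite branch either stays in the stage and has no break, or it has one break
and then continues in a strong policy.
\end{proof}

We can now compute the minimal hazards of strong policies by working backwards
from the accepting vertices:

\begin{theorem}\label{thm:strong}
Given a plant $\Pl$, a granularity $\mu=(X,m,K)$, and an MTL formula $\Phi$
whose constants are multiples of $\frac1m$, it is decidable whether some strong
$\mu$-controller satisfies $\Phi$. If so, a finite-state one can be constructed.
\end{theorem}

\begin{proof}
For each vertex $v$, we maintain a finite list $\mathcal D_v$ of closed sets,
given by automata. With each $D\in\mathcal D_v$, we store a regular strong
policy at $v$ whose hazard is $D$. For an accepting vertex, the list consists of
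$\Codes_v\cap\Acc$, the hazard of its only policy $\{\varepsilon\}$. All other
lists are initially empty.

Let $v$ be non-accepting. We extend $\Gamma$ to an alphabet $\Delta$ by a letter
$\langle D\rangle$ for each set $D$ in the current lists. A \emph{labeled stage}
is a language
$J=\sigma\cup\{e\langle D_e\rangle\mid e\text{ is an exit of }\sigma\}$, where
$\sigma$ is a stage at $v$ and $D_e\in\mathcal D_{v\cdot e}$. Vertices, breaks,
and executability from a region are all described by finite automata. Hence the
labeled stages are defined by an MSO formula $\chi$. Let
\[
S=\{(c,e\langle D\rangle)\mid e\text{ ends with its first break from }v,\
D\in\mathcal D_{v\cdot e},\ c\in\Codes_v\cap\Pre_e(D)\}.
\]
Write $e=w\gamma$ and let $c\in\Codes_v$. By Lemma~\ref{lem:bursts}(1), we have
$c\in\Pre_e(D)$ iff $(c,w)\in S_{\Pre_\gamma(D)}$. So $S$ is a finite union of
relations from Lemma~\ref{lem:rational}, each restricted to regular languages on
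both tapes and followed by $\gamma\langle D\rangle$. Thus $S$ is effectively
rational. For a labeled stage $J$, the set
\begin{equation}\label{eq:stage}
S^{-1}(J)=\Codes_v\cap\bigcup_e\Pre_e(D_e)
\end{equation}
is closed. By Lemma~\ref{lem:codes}(3), a set of codes is included in
$S^{-1}(J)$ iff it is included in $\down S^{-1}(J)$.

We use Lemma~\ref{lem:select} to search for a labeled stage $J$ such that
$S^{-1}(J)$ includes no member of $\mathcal D_v$. If there is one, we obtain a
regular one and append the regular set $S^{-1}(J)$ to $\mathcal D_v$. To obtain
its policy, we attach to each exit $e$ the policy stored with $D_e$ at
$v\cdot e$. The result is regular, because $J$ is regular and only finitely many
different policies are attached. It is strong by Lemma~\ref{lem:stages}, and its
hazard is $S^{-1}(J)$ by Equations~\ref{eq:haz} and~\ref{eq:stage}. We repeat
this until the search fails at every non-accepting vertex.

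\emph{Termination.} No member of a list includes an earlier member of the same
list. By Lemma~\ref{lem:codes}(3), each of the finitely many lists grows only
finitely often.

\emph{Correctness.} We claim that in the end, the hazard of every strong policy
$\tau$ at any vertex $v$ includes a member of $\mathcal D_v$. We use induction
on remainders, which is well-founded by Lemma~\ref{lem:stages}. The claim is
clear if $v$ is accepting. Otherwise, consider the stage of $\tau$. By
induction, each exit $e$ has a label $D_e\in\mathcal D_{v\cdot e}$ with
$D_e\subseteq\Haz_{v\cdot e}(e^{-1}\tau)$. For the resulting labeled stage $J$,
Equations~\ref{eq:haz} and~\ref{eq:stage} give
$S^{-1}(J)\subseteq\Haz_v(\tau)$. Since the search has failed, $S^{-1}(J)$
includes a member of $\mathcal D_v$, which proves the claim.

Consequently, some strong controller satisfies $\Phi$ iff $c_0\notin D$ for some
$D\in\mathcal D_{v_0}$. In that case, the policy stored with $D$ yields a
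finite-state strong controller.
\end{proof}

This also tells us how to model a robot so that quiescent controllers can be
synthesized:

\begin{corollary}\label{cor:deadlines}
Consider plants built from a program and a platform in which every action is a
start or an end, and in which no run contains more ends than starts. Let the
constants of $\Phi$ be multiples of $\frac1m$. Then quiescent completion is
decidable if
\begin{enumerate}
\item the idle symbols are controllable, or
\item idle transitions reset no clock, and each of them has a guard that bounds
  some clock from above.
\end{enumerate}
\end{corollary}

\begin{proof}
An infinite run with finitely many controllable symbols has finitely many starts
and ends, so it is eventually idle. In the first case, there is no such run. In
the second case, it takes some idle transition infinitely often. The clock that
this transition bounds is eventually never reset, so the run is Zeno. In both
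cases, every quiescent controller is strong, and Theorem~\ref{thm:strong}
applies.
\end{proof}

The plant $\Pl_0$ misses the second condition only because the platform's idle
loop at $\mi{Ready}$ has no guard. One missing deadline thus suffices for
undecidability.

\section{Conclusion}\label{sec:conclusion}

We have asked whether one can decide if some MTL controller of a given
granularity completes a \golog{} program. If the controller may prepare with any
number of platform actions and the environment may then idle for any length of
time, the question is $\Sigma^0_1$-complete, even for a program with one action.
If we demand completion unless the environment stops time, and if the controller
is as precise as the constraints, then the question is decidable and a
finite-state controller can be constructed.

Several questions remain open. We do not know whether Theorem~\ref{thm:strong}
holds without its assumption on the precision. The assumption can always be met
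by refining the granularity, but the answer then refers to the refined
granularity. We have not determined the complexity of strong completion, as our
termination argument rests on a well-quasi-order. Finally, our controllers
cannot preempt the environment by acting first. It would be useful to extend the
decision procedure to the semantics of \citet{hard}, in which they can.

\end{document}
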